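# Stability of Dynamic Control Allocation with Scheduled Diagonal Weights

Claude

*Autonomous unpublished manuscript*

**Dynamic control allocation distributes $k$ virtual controls among $m$ actuators by penalizing both actuator positions and actuator rates. With constant weights, a nonsingular position weight, and no saturation, it is a stable linear filter. In this paper we ask what happens when the weights are scheduled. We consider the nonsaturated filter with a constant control effectiveness matrix and diagonal weights of arbitrary size, assuming that the rate term carries at most a fraction $\rho<1$ of each actuator's total penalty. The exact stability limit on $\rho$ is determined. An elimination test divides all effectiveness matrices into two classes. In the first, every such schedule is stable. In the second, some periodic schedule diverges whenever $\rho>1/\sqrt{\varphi}\approx0.786$, where $\varphi$ is the golden ratio, and this constant is the best possible. For every matrix, stability is restored by a dwell time that does not depend on the size of the weights. In the worst case, at fast sampling, this dwell time must grow linearly with $\min(k,m-k)$.**

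## Introduction

When a vehicle has more actuators than controlled axes, a control allocator decides how the virtual control command $v$ is shared among the actuator commands $u$.[1] Härkegård[2] proposed an allocator that penalizes the change in $u$ as well as the distance from $u$ to a preferred value $u_s$. Away from the actuator limits, and with time counted in samples, the result is the linear filter

$$u(t)=Eu_s(t)+Fu(t-1)+Gv(t)\tag{1}$$

Its matrices are determined by the control effectiveness matrix $B$, a position weight $W_1$, and a rate weight $W_2$. It is proved in Ref. 2 that the eigenvalues of $F$ lie in $[0,1)$ if $W_1$ is nonsingular.

Reference 2 also points out that the weights may be changed between flight cases. Its stability theorem, however, concerns fixed weights. Is the filter still stable when they are scheduled? The free motion of the filter lies in the nullspace of $B$. An instability would therefore make the actuators work against each other with growing amplitude, and nothing would show in the produced moments before an actuator saturated.

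Stability guarantees have since been obtained for other allocators with internal dynamics,[3–5] but we know of no answer to this question. Two general tools apply. The free motion of Eq. (1) is a variable-metric proximal iteration, for which convergence results typically require summable changes of the metric.[6] It is also a switched linear system, for which the usual Lyapunov argument[7] gives a sufficient dwell time. This dwell time grows without bound as the scheduled weights move apart. Neither tool tells whether instability can actually occur.

The closest results concern static least squares. A diagonally weighted projection is bounded independently of the weights,[8,9] because it is a convex combination of finitely many basic projections.[10] Bobrovnikova and Vavasis[11] extended the boundedness to complex weights in a sector. The related circuit imbalance measure is studied in Refs. 12 and 13. These results bound a single projection, whereas scheduling produces arbitrarily long products.

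In this paper we show that, for diagonal weights and a constant $B$, stability under arbitrary scheduling is governed by one number $\gamma(B)\ge1$. The main result is that $\gamma(B)$ is either equal to 1 or at least $\sqrt\varphi$, that Gaussian elimination decides which, and that the value $\sqrt\varphi$ occurs. We then show that the dwell time required for all admissible schedules, measured in filter time constants, lies between $\ln\gamma$ and $\ln\gamma+\min(k,m-k)\ln2+\ln5$. A term linear in $\min(k,m-k)$ cannot be avoided.

Two design examples illustrate the results.

## Scheduling Problem Formulation

Let $B\in\mathbb R^{k\times m}$ be constant and have rank $k$, where $1\le k<m$. Put

$$n=m-k,\qquad r=\min(k,n)$$

Let the columns of $N\in\mathbb R^{m\times n}$ be a basis of the nullspace $\mathcal N$ of $B$. The nonsaturated allocator of Ref. 2, with scheduled weights, is

$$u(t)=\arg\min_{Bu=v(t)}\left\{\|W_1(t)[u-u_s(t)]\|^2+\|W_2(t)[u-u(t-1)]\|^2\right\}\tag{2}$$

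*Assumption 1:* At each instant, $A=W_1^2=\mathrm{diag}(a_i)$ and $C=W_2^2=\mathrm{diag}(c_i)$, where $a_i>0$, $c_i\ge0$, and

$$\theta_i=\frac{c_i}{a_i+c_i}\le\rho\tag{3}$$

for a fixed $\rho\in(0,1)$.

We call such a pair of weights a *$\rho$-tuning*, and a sequence of $\rho$-tunings a *schedule*. Equation (3) only limits the ratio between the two weights of the same actuator. The flight control design of Ref. 2, in which this ratio is at most 10, satisfies it with $\rho=100/101$. A schedule has *dwell time* $L$ if consecutive changes of tuning are at least $L$ samples apart.

For a diagonal matrix $Z$, define

$$\Pi_Z=N(N^TZN)^{-1}N^TZ\tag{4}$$

With $\Theta=\mathrm{diag}(\theta_i)$, the solution of Eq. (2) is Eq. (1), where[2]

$$F=\Pi_{A+C}\Theta,\qquad E=\Pi_{A+C}(I-\Theta),\qquad G=(I-\Pi_{A+C})B^\dagger\tag{5}$$

The difference $d$ between two solutions with the same inputs lies in $\mathcal N$ after one step and obeys

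$$d(t)=F(t)d(t-1)\tag{6}$$

A class of schedules is *stable* if there are constants $K$ and $\eta<1$ such that

$$\|d(t)\|\le K\eta^{t-t_0}\|d(t_0)\|\tag{7}$$

for every schedule in the class, all $t\ge t_0$, and all $d(t_0)\in\mathcal N$. A schedule is *divergent* if some solution of Eq. (6) grows exponentially.

In the basis $N$, the restriction of $F$ to $\mathcal N$ is $[N^T(A+C)N]^{-1}N^TCN$. Diagonalizing $N^TAN$ and $N^TCN$ simultaneously shows that its eigenvalues lie in $[0,\rho]$. We therefore refer to $1/\ln(1/\rho)$ samples as one *time constant*. The same diagonalization gives

$$(Fd)^TQ(Fd)\le\rho^2d^TQd,\qquad d\in\mathcal N,\quad Q\in\{A,\,C,\,A+C\}\tag{8}$$

Scheduling is thus harmless if one of these three matrices is constant and nonsingular. The difficulty arises when they all vary.

## Elementary Reallocations

Call a set $J$ of $n$ actuators a *coordinate set* if the corresponding rows of $N$ form a nonsingular matrix $N_J$. Equivalently, the other $k$ columns of $B$ form a nonsingular matrix $B_{J^c}$. For $H\subseteq J$, let $I_H$ be the diagonal matrix with ones on $H$ and zeros elsewhere, and define

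$$P_Jd=NN_J^{-1}d_J,\qquad P_{J,H}=P_JI_H\tag{9}$$

We call $P_{J,H}$ an *elementary reallocation*. It *holds* the actuators in $H$, *resets* those in $J\setminus H$ to zero, and moves the other $k$ actuators so that the total control effect is zero. It is idempotent.

The following expansion is classical.[10] We include the proof because it is needed for complex weights.

*Lemma 1:* Let $Z=\mathrm{diag}(z_i)$ be real or complex, with $N^TZN$ nonsingular. Then

$$\Pi_Z=\sum_J\omega_JP_J,\qquad\omega_J=\frac{\det(N_J)^2\prod_{i\in J}z_i}{\det(N^TZN)},\qquad\sum_J\omega_J=1\tag{10}$$

where $J$ runs over the coordinate sets.

*Proof:* Let $N'$ be $N$ with column $q$ replaced by $d$. By Cramer's rule, entry $q$ of $(N^TZN)^{-1}N^TZd$ is $\det(N^TZN')/\det(N^TZN)$. Expand both determinants by the Cauchy–Binet formula and use $\det N'_J=\det N_J\,(N_J^{-1}d_J)_q$. □

In particular, $E$, $F$, and $G$ are bounded uniformly over all tunings. In a stable class of schedules, bounded inputs therefore give bounded actuator commands.

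*Lemma 2:* For every $\rho$-tuning, $F/\rho$ is a convex combination of elementary reallocations. Conversely, every elementary reallocation is a limit of such matrices $F/\rho$.

*Proof:* For $Z=A+C$, the coefficients in Eq. (10) are positive. The diagonal of $\Theta/\rho$ lies in $[0,1]^m$ and is a convex combination of zero-one vectors. Because $P_J$ reads only the entries in $J$, the first claim follows from Eq. (5).

For the converse, take $\Theta=\rho I_H$. Let $a_i+c_i$ equal 1 on $J$ and $\epsilon$ elsewhere. Then $\omega_J\to1$ as $\epsilon\to0$. □

From here on, operator norms and spectral radii refer to restrictions to $\mathcal N$. Define the joint spectral radius

$$\gamma(B)=\lim_{l\to\infty}\max\|P_l\cdots P_1\|^{1/l}\tag{11}$$

where the maximum is over all products of $l$ elementary reallocations. We have $\gamma\ge1$ because $P_{J,J}$ is the identity on $\mathcal N$. Rescaling the actuators by nonzero factors applies the same similarity transformation to every $P_{J,H}$ and leaves $\gamma$ unchanged.

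We use two standard facts about finite sets of matrices. First,[14] for each $\gamma'>\gamma$ there is a norm $\|\cdot\|_*$ on $\mathcal N$ whose operator norm satisfies

$$\|P_{J,H}\|_*\le\gamma'\qquad\text{for all }J,H\tag{12}$$

Second,[15] $\gamma$ is the supremum, over all $l$ and all products of length $l$, of the $l$th root of the spectral radius of the product.

## Arbitrary Schedules

### Stability Limit

*Theorem 1:* Let assumption 1 hold. The class of all schedules is stable if and only if

$$\rho\,\gamma(B)<1\tag{13}$$

If $\rho^L\gamma(B)>1$ for an integer $L\ge1$, there is a divergent periodic schedule with dwell time $L$.

*Proof:* If Eq. (13) holds, choose $\gamma'>\gamma$ with $\rho\gamma'<1$. Lemma 2 and Eq. (12) give $\|F\|_*\le\rho\gamma'$ for every $\rho$-tuning, which proves stability. Conversely, passing to the limit of lemma 2 in Eq. (7) gives $\rho^l\|P_l\cdots P_1\|\le K\eta^l$. Hence, $\rho\gamma\le\eta<1$.

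If $\rho^L\gamma>1$, some product $P_l\cdots P_1$ has spectral radius greater than $\rho^{-Ll}$. Choose tunings with $F_i$ close to $\rho P_i$, and apply them cyclically for $L$ samples each. Because $P_i^L=P_i$, the map over one period is close to $\rho^{Ll}P_l\cdots P_1$. By continuity, its spectral radius exceeds 1 when the approximation is good enough. □

The sufficient condition survives position saturation. As in Ref. 2, $u$ is then restricted to a box, and $v(t)$ is replaced by the nearest attainable command.

*Corollary 1:* If assumption 1 and Eq. (13) hold, then Eq. (7) also holds for the allocator with position limits and no rate limits.

*Proof:* Both solutions produce the same attainable command, so their new difference $d^+$ lies in $\mathcal N$. Subtracting their optimality conditions gives

$$Ad^++C(d^+-d)+\nu=B^Ty$$

where $\nu$ is the difference of the multipliers of the limits and satisfies $\nu_id_i^+\ge0$. Where $d_i^+\ne0$, add $\nu_i/d_i^+$ to $a_i$. With this new $A$, the vector $d^+$ minimizes $x^TAx+(x-d)^TC(x-d)$ over those $x\in\mathcal N$ that vanish wherever $d^+$ does. Letting $a_i\to\infty$ at these entries expresses $d^+$ as a limit of vectors $Fd$. Increasing $a_i$ preserves Eq. (3), so $\|d^+\|_*\le\rho\gamma'\|d\|_*$. □

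The number $\gamma$ can be estimated from static data. The circuit imbalance[12,13] $\kappa(B)$ is the largest modulus of an entry of any of the matrices $NN_J^{-1}$. Let $\kappa^*(B)$ be its infimum over all rescalings of the actuators. Then

$$\kappa^*(B)\le\gamma(B)\le n\,\kappa^*(B)\tag{14}$$

The upper bound follows from $\|P_{J,H}\|_\infty\le n\kappa$. For the lower bound, rescale so that every nonzero functional $d\mapsto d_i$ on $\mathcal N$ has norm 1 with respect to $\|\cdot\|_*$. If $g$ is the column of $NN_J^{-1}$ that belongs to $i\in J$, then $P_{J,\{i\}}d=d_ig$. Thus, $\|g\|_\infty\le\|g\|_*\le\gamma'$.

### Structural Properties

Let us now determine which matrices $B$ tolerate arbitrary scheduling for every $\rho<1$. Select any coordinate set $J$, and form

$$R=-B_{J^c}^{-1}B_J\tag{15}$$

On $\mathcal N$, the rows of $R$ express the other $k$ actuators in terms of $x=d_J$. The support of a row is the set of its nonzero positions.

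*Row test:* Any two rows of $R$ that each have at least two nonzero entries are proportional or have disjoint supports.

*Theorem 2:* Let $\varphi=(1+\sqrt5)/2$. If $B$ passes the row test, then $\gamma(B)=1$. If it fails, then

$$\gamma(B)\ge\sqrt\varphi\tag{16}$$

Equality holds for

$$B_0=\begin{pmatrix}1&1&0&0&-1\\0&0&1&1&-1\end{pmatrix}\tag{17}$$

*Proof:* We regard the actuators as linear functionals on $\mathcal N$ and rescale them freely. A prime denotes a value after one reallocation.

*The test is passed.* Consider first numbers $x_0,\dots,x_p$ with sum zero. Suppose that each of them except $x_l$ is held or reset, and that $x_l$ is adjusted to keep the sum zero. If $H$ is the set of held indices, then $x_l'=\sum_{j\notin H}x_j$. Therefore,

$$\sum_{j=0}^p|x_j'|\le\sum_{j=0}^p|x_j|\tag{18}$$

The supports of the rows with at least two nonzero entries, together with singletons for the remaining indices, partition $J$ into blocks. After rescaling, every actuator is zero, a single coordinate $x_j$, or the sum of the coordinates in a block. For a block $x_1,\dots,x_p$, put $x_0=-(x_1+\dots+x_p)$.

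An arbitrary coordinate set consists of $n$ independent functionals, each belonging to one block. Exactly $p$ of them therefore belong to a block of size $p$, and up to sign they are all but one of $x_0,\dots,x_p$. Thus, Eq. (18) holds in every block for every elementary reallocation. Summing over the blocks gives a norm that never increases, so $\gamma=1$.

*The test is failed.* There are then two nonproportional rows $f$ and $g$, each with at least two nonzero entries, whose supports intersect. We will retain two or three of the coordinates $x_j$ and reset all the others at every step. These reset actuators, together with any actuators that form a basis of functionals in the retained coordinates, make up a coordinate set.

Suppose first that $f$ and $g$ are not proportional on their common support. Retain two common coordinates $x_i,x_j$ on which they are not proportional. Then $x_i,x_j,f,g$ are four pairwise independent functionals on a plane. They can be written as $y$ and $x-t_qy$, $q=1,2,3$, with distinct $t_q$. By a change of coordinates, send the middle $t_q$ to 1 and its nearer neighbor to 0. The functionals become

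$$y,\qquad x,\qquad x-y,\qquad x-\tau y,\qquad\tau\ge2$$

Start at $(x,y)=(1,1)$. Holding $y$ and resetting $x-\tau y$ gives $(\tau,1)$. Holding $x$ and resetting $x-y$ then gives $(\tau,\tau)$. Hence, in this case,

$$\gamma\ge\sqrt2>\sqrt\varphi\tag{19}$$

Suppose next that $f$ and $g$ are proportional on their common support. The supports must then differ, and there are two possibilities:

1) One support contains the other, say that of $g$ contains that of $f$. Retain two coordinates of $f$ and one that occurs only in $g$. After rescaling, $f=x_i+x_j$ and $g=x_i+x_j+x_l$. Put $(d_1,\dots,d_5)=(x_i,x_j,g,-x_l,f)$.

2) Neither support contains the other. Retain one common coordinate and one exclusive to each row. After rescaling, $f=x_i+x_j$ and $g=x_i+x_l$. Put $(d_1,\dots,d_5)=(f,-x_j,g,-x_l,x_i)$.

In both cases we have five actuators whose only relations are

$$d_1+d_2=d_5=d_3+d_4\tag{20}$$

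Hold $d_1,d_4$ and reset $d_2$. Then hold $d_1,d_3$ and reset $d_5$. This gives

$$(p,-p,q,-q,0)\mapsto(p,0,p+q,-q,p)\mapsto(p,-p,p+q,-p-q,0)$$

Two steps thus perform $(p,q)\mapsto(p,p+q)$. By symmetry, two other steps perform $(p,q)\mapsto(p+q,q)$. The composition of the four has the eigenvalue $\varphi^2$, which proves Eq. (16).

*Equality for $B_0$.* The nullspace of $B_0$ is given by Eq. (20). Define

$$\begin{aligned}
\alpha&=\max(|d_1|,|d_2|,|d_5|)=\tfrac12(|d_1|+|d_2|+|d_5|)\\
\beta&=\max(|d_3|,|d_4|,|d_5|)=\tfrac12(|d_3|+|d_4|+|d_5|)\\
\sigma&=\alpha+\beta-|d_5|=\tfrac12(|d_1|+|d_2|+|d_3|+|d_4|)
\end{aligned}$$

Put $M=\max(\alpha,\beta)$ and $\mu=\min(\alpha,\beta)$. Because $\mu\ge|d_5|$, we have $M\le\sigma$. Up to symmetry, the only coordinate sets are $\{1,3,5\}$ and $\{1,2,3\}$.

Suppose that the set is $\{1,3,5\}$, or that it is $\{1,2,3\}$ with $d_1,d_2$ both held or both reset. In each of the triples $(d_1,d_2,d_5)$ and $(d_3,d_4,d_5)$, two entries are then in effect held or reset. By Eq. (18), neither $\alpha$ nor $\beta$ increases, so

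$$M'\le M,\qquad\mu'\le\mu,\qquad\sigma'\le M+\mu\tag{21}$$

In the remaining case we may assume that $d_1$ is held, $d_2$ is reset, and $d_3'\in\{d_3,0\}$. Then $d_5'=d_1$, so $\alpha'=|d_1|\le M$ and

$$\sigma'=\beta'=\max(|d_3'|,\,|d_1-d_3'|,\,|d_1|)$$

Because $d_1-d_3=d_4-d_2$, we have $|d_1-d_3|\le\sigma$. Hence,

$$M'\le\sigma,\qquad\mu'\le M,\qquad\sigma'\le\sigma\tag{22}$$

Now let $V=\max(V_1,V_2,V_3)$, where

$$V_1=\varphi M+\mu,\qquad V_2=(\varphi\sigma+M)/\sqrt\varphi,\qquad V_3=\varphi\sigma$$

Using $\varphi^2=\varphi+1$ and $\mu\le M$, Eq. (21) gives

$$V_1'\le V_1,\qquad V_2'\le\sqrt\varphi\,V_1,\qquad V_3'\le(2/\varphi)V_1$$

and Eq. (22) gives

$$V_1'\le\sqrt\varphi\,V_2,\qquad V_2'\le\sqrt\varphi\,V_3,\qquad V_3'\le V_3$$

Because $2/\varphi<\sqrt\varphi$, we always have $V'\le\sqrt\varphi\,V$. As $V$ is continuous, homogeneous of degree one, and positive for $d\neq0$, it follows that $\gamma(B_0)\le\sqrt\varphi$. □

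Theorem 2 shows that the outcome of the test does not depend on the choice of $J$. Together with theorem 1, it has the following consequences for design:

1) If the test is passed, the weights may be changed at every sample, by any amount, for any $\rho<1$.

2) If the test is failed, some periodic schedule diverges as soon as $\rho>1/\sqrt\varphi$. Allowing rate weights twice as large as the position weights, which gives $\rho=0.8$, is already enough.

## Schedules with Dwell Time

### Sufficient Dwell Time

When $\rho\gamma\ge1$, a natural remedy is to change the weights less often. To obtain a dwell time that is independent of the weights, we must bound the powers of all the matrices $F$ in one norm. The proof combines an explicit version of the complex-weight bound of Ref. 11 with a standard contour argument for power boundedness.[16] Here $\mathrm j$ denotes the imaginary unit.

*Theorem 3:* Let assumption 1 hold, and let $\|\cdot\|_*$ satisfy Eq. (12). For every $\rho$-tuning and every $l\ge1$,

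$$\|F^l\|_*\le5\cdot2^r\gamma'\rho^l\tag{23}$$

Consequently, the class of schedules with dwell time $L$ is stable if

$$L\ln(1/\rho)>\ln\gamma(B)+r\ln2+\ln5\tag{24}$$

*Proof:* Put $\hat C=C/\rho$ and $\hat A=A+C-\hat C$. These matrices are nonnegative and have the sum $A+C$. The corresponding filter matrix is $\hat F=F/\rho$, which is diagonalizable on $\mathcal N$ with eigenvalues in $[0,1]$. For complex $s\notin(-\infty,0]$, let $Z=\hat A+s\hat C$. On $\mathcal N$, lemma 1 gives

$$U(s):=[I-(1-s)\hat F]^{-1}\hat F=N(N^TZN)^{-1}N^T\hat C=\sum_J\omega_JP_JZ^{-1}\hat C\tag{25}$$

Let the contour $\Gamma$ come in from infinity along $\arg s=-2\pi/3$, follow the circle $|s|=1/(2l)$ through the positive real axis, and leave along $\arg s=2\pi/3$. Then

$$\hat F^l=\frac1{2\pi\mathrm j}\int_\Gamma U(s)(1-s)^{-l}\,\mathrm ds\tag{26}$$

Indeed, for an eigenvalue $\lambda>0$ the integrand is $O(|s|^{-2})$. Its only pole to the left of $\Gamma$ is $s=1-1/\lambda$, with residue $\lambda^l$. For $\lambda=0$ both sides vanish.

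We next show that

$$\sum_J|\omega_J|\le2^r\qquad\text{on }\Gamma\tag{27}$$

Let $\psi=\arg s$. Each $z_i$ is nonzero and has its argument between 0 and $\psi$. Hence, $\mathrm{Re}(e^{-\mathrm j\psi/2}z_i)\ge|z_i|/2$. For real symmetric matrices $X$ and $Y$ with $X$ positive definite, simultaneous diagonalization gives $|\det(X+\mathrm jY)|\ge\det X$. It follows that

$$|\det(N^TZN)|\ge2^{-n}\det[N^T\mathrm{diag}(|z_i|)N]$$

By Eq. (10) and the Cauchy–Binet formula, $\sum_J|\omega_J|\le2^n$.

The complementary minors $|\det N_J|$ and $|\det B_{J^c}|$ are proportional, with a factor independent of $J$. Therefore, we also have

$$\omega_J=\frac{\det(B_{J^c})^2\prod_{i\notin J}z_i^{-1}}{\det(BZ^{-1}B^T)}$$

The same argument, applied to $B^T$ and $Z^{-1}$, gives the bound $2^k$. This proves Eq. (27).

On $\Gamma$, the distance from $s$ to $(-\infty,0]$ is at least $\sqrt3|s|/2$. The entries of $Z^{-1}\hat C$ thus have modulus at most $2/(\sqrt3|s|)$. A real diagonal matrix $D$ with entries in $[-\delta,\delta]$ is the difference of two diagonal matrices with entries in $[0,\delta]$. By Eq. (12) and convexity, $\|P_JD\|_*\le2\delta\gamma'$. Inserting Eq. (25) in Eq. (26) and taking real parts therefore yields

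$$\|\hat F^l\|_*\le2^r\gamma'\,\frac{2}{\sqrt3\,\pi}\int_\Gamma|1-s|^{-l}\frac{|\mathrm ds|}{|s|}$$

On the arc, $|1-s|^l\ge1/2$, so the arc contributes at most $8\pi/3$ to the integral. On the rays, $|1-s|^l\ge(1+|s|/2)^l\ge1+l|s|/2$, so each ray contributes at most

$$\int_{1/(2l)}^\infty\frac{\mathrm dx}{x(1+lx/2)}=\ln5$$

Because $2(8\pi/3+2\ln5)/(\sqrt3\pi)<5$, Eq. (23) follows.

If Eq. (24) holds, choose $\gamma'>\gamma$ such that $q=5\cdot2^r\gamma'$ satisfies $q\rho^L<1$. An interval of $t$ samples consists of at most $2+t/L$ pieces of constant tuning. The transition matrix over the interval has norm at most $q^2(q^{1/L}\rho)^t$, which gives Eq. (7). □

### Necessary Dwell Time

By theorem 1, the term $\ln\gamma$ in Eq. (24) is necessary. We now show that a term proportional to $r$ is necessary as well, because a fixed tuning can have an exponentially large transient despite its real poles. The construction borrows from passive resistor–capacitor networks with gain above unity[17] and from the widely separated weights of layered least squares.[18]

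*Theorem 4:* For every even $r\ge26$ there are a matrix $B$ with $k=r$, $m=2r$, and $\gamma(B)\le2r$, and an integer $L_0$, with the following property. If $L\ge L_0$ and

$$L\ln(1/\rho)<\frac{r\ln2}8-\frac12\ln(3r)\tag{28}$$

then some schedule that alternates between two $\rho$-tunings, using each for $L$ samples, is divergent.

*Proof:* Let $p=r/2$, and parameterize $\mathcal N$ by $\xi\in\mathbb C^p$. The $4p$ actuators are the real and imaginary parts of

$$g_1=\xi_1,\qquad\xi_p,\qquad g_q=\xi_q-\mathrm j\xi_{q-1},\qquad f_q=\xi_q-\xi_{q-1}\qquad(2\le q\le p)\tag{29}$$

Let $B$ be any matrix of full row rank with this nullspace. Every column of $N^T$ is an integer vector with absolute sum at most 2. Such a matrix has circuit imbalance at most 2, and a subspace has the same circuit imbalance as its orthogonal complement (Ref. 13, theorem 3.10 and proposition 3.14). Hence, $\kappa(B)\le2$, and Eq. (14) gives $\gamma(B)\le2r$.

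Let $0<\lambda<1$ and $\epsilon>0$. The first tuning gives real and imaginary parts the same weights, as follows:

| Actuators | $a_i+c_i$ | $\theta_i$ |
|---|---|---|
| $g_1$ | $1$ | $\rho\lambda$ |
| $g_q$, $q\ge2$ | $\lambda\epsilon^{q-1}$ | $\rho$ |
| $f_q$, $q\ge2$ | $(1-\lambda)\epsilon^{q-1}$ | $0$ |
| $\xi_p$ | $\epsilon^p$ | $0$ |

By Eq. (5), $F/\rho$ maps $\xi$ to the minimizer $\xi^+$ of

$$|\xi_1^+-\lambda\xi_1|^2+\sum_{q=2}^p\epsilon^{q-1}\left[\lambda|g_q^+-g_q|^2+(1-\lambda)|f_q^+|^2\right]+\epsilon^p|\xi_p^+|^2$$

Divide the normal equation for $\xi_q^+$ by $\epsilon^{q-1}$, and let $\epsilon\to0$. With the notation $f_1=\xi_1$, the limit is

$$\lambda(g_q^+-g_q)+(1-\lambda)f_q^+=0,\qquad1\le q\le p\tag{30}$$

This system is triangular in $\xi^+$ with unit diagonal, so $F/\rho$ converges to its solution map. That map is the backward Euler step, of length $(1-\lambda)/\lambda$, for the linear differential equations $\dot g_q=-f_q$.

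Start these differential equations at $\xi^0=(1,\mathrm j,\dots,\mathrm j^{p-1})$, where $g_1=1$ and all other $g_q$ vanish. The Laplace transform of $\xi_p$ is then

$$X_p(s)=\frac{(1+\mathrm js)^{p-1}}{(1+s)^p}$$

At $s=1/p-\mathrm j$ we have $|1+\mathrm js|\ge2$ and $|1+s|\le\sqrt2(1+1/p)$. Hence,

$$p\sup_{t\ge0}|\xi_p(t)|\ge|X_p(s)|\ge\frac{2^{p/2}}{2e}$$

Because $2e<6$, there is a time $t^*>0$ at which

$$|\xi_p|>\frac{2^{p/2}}{6p}\tag{31}$$

Choose $\lambda$ so that $(1-\lambda)/\lambda=t^*/L$. By convergence of the Euler method, there is an $L_0$ such that Eq. (31) also holds after $L$ steps of Eq. (30) whenever $L\ge L_0$.

For the second tuning, use lemma 2 to make $F/\rho$ approach the elementary reallocation that holds $\xi_p$ and resets $g_2,\dots,g_p$. This reallocation maps any $\xi$ to the complex multiple of $\xi^0$ that has the same last entry.

In the limit, the map over one period is complex linear and has $\xi^0$ as an eigenvector. The modulus of the eigenvalue exceeds $\rho^{2L}2^{p/2}/(6p)$, which is greater than 1 by Eq. (28). By continuity, the spectral radius also exceeds 1 for tunings sufficiently close to the limit. □

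For a given number of time constants, the condition $L\ge L_0$ means that the sampling is fast. Theorems 3 and 4 show that the worst-case dependence on $r$ is linear in this regime. They do not determine the best coefficient.

## Design Examples

Both designs in Ref. 2 have $n=1$. The matrix $R$ then has a single column and passes the row test. In the nonsaturated case with constant $B$, their weights can therefore be scheduled freely within assumption 1. Slightly larger actuator suites behave differently.

### Four Thrusters in a Plane

Consider two axial and two diagonal thrusters:

$$B=\begin{pmatrix}1&0&1&1\\0&1&1&-1\end{pmatrix},\qquad\mathcal N=\{(-x-y,\;y-x,\;x,\;y)\}\tag{32}$$

Apart from zero and the identity, each elementary reallocation projects the $(x,y)$ plane onto one line along another. The lines are at least 45 deg apart, so the Euclidean norm of the projection is at most $\sqrt2$. Together with Eq. (19), this gives $\gamma=\sqrt2$.

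Extreme weights are not needed for divergence. Take the two tunings

$$\begin{aligned}
\text{I:}\quad&W_1=\mathrm{diag}(1,10,1,1),&W_2&=\mathrm{diag}(0,0,10,0)\\
\text{II:}\quad&W_1=\mathrm{diag}(1,1,1,10),&W_2&=\mathrm{diag}(10,0,0,0)
\end{aligned}\tag{33}$$

for which $\rho=100/101$. Solving Eq. (2) with $v=0$ and $u_s=0$ gives

$$\begin{aligned}
\text{I:}\quad&(x,y)\mapsto\lambda_1x\,(1,\;33/34),&\lambda_1&=3400/3601\approx0.944\\
\text{II:}\quad&(x,y)\mapsto\lambda_2(x+y)\,(34/35,\;1/35),&\lambda_2&=1750/1801\approx0.972
\end{aligned}$$

Each filter has a single nonzero pole, which is real and stable. If the tunings alternate every $L$ samples, however, one period multiplies $x$ by

$$(67/35)(\lambda_1\lambda_2)^L\tag{34}$$

This factor is 1.76 for $L=1$ and exceeds 1 for all $L\le7$. The net force remains zero while the thruster commands diverge.

For the same $\rho$, theorem 1 provides other tunings that diverge with $L=34$. Theorem 3 guarantees stability for all $\rho$-tunings when $L\ge336$.

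### Two Axes with a Shared Actuator

The matrix $B_0$ in Eq. (17) describes two axes, each with two dedicated actuators, and a fifth actuator that acts on both. If any one actuator is removed, the remaining matrix passes the row test, and scheduling is stable for every $\rho<1$. With all five present, the limit drops to exactly $1/\sqrt\varphi$.

This loss is not revealed by the static condition number in Eq. (14). The matrix $B_0$ is totally unimodular, so $\kappa(B_0)=1$, which is the smallest possible value. By Eq. (8), a designer who needs a larger $\rho$ can keep $W_1$ fixed and schedule only $W_2$.

## Conclusions

Scheduling the weights can destabilize dynamic control allocation even though every frozen filter has real, stable poles. For the nonsaturated filter with a constant effectiveness matrix and diagonal weights satisfying assumption 1, stability under all schedules is equivalent to $\rho\gamma(B)<1$. A row test on $B$ separates the actuator suites with no restriction on $\rho$ from those with a limit of at most $1/\sqrt\varphi$, and a five-actuator suite attains that limit.

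Beyond the limit, stability is recovered by keeping the position weight fixed or by imposing a dwell time. A sufficient dwell time depends only on $B$ and $\rho$, and its logarithmic dependence on $\gamma(B)$ and linear dependence on $\min(k,m-k)$ are both necessary in the worst case. Rate saturation, nondiagonal weights, and time-varying effectiveness matrices are not covered by these results.
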